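\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo,microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Bool}{\{0,1\}}
\newcommand{\NRD}{\operatorname{NRD}}
\newcommand{\CSP}{\mathsf{CSP}}
\newcommand{\OR}{\operatorname{OR}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\agr}{\operatorname{agr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\title{Closure Rank and the Non-Redundancy of\\ High-Arity Symmetric Boolean CSPs}
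\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The non-redundancy $\NRD_n(R)$ of a predicate $R$ is the largest number of $R$-constraints on $n$ variables of which none follows from the others. For symmetric Boolean predicates, Sharma and Velusamy compared the upper bound given by $t$-balancedness with the lower bound given by defining OR. They found that the two separate at arity $5$ and asked whether either can be strengthened.

We strengthen the lower bound at large arity. For a non-trivial set $W\subseteq\Z$, let $R_{W,s}$ accept $x\in\Bool^{2s}$ when $|x|-s\in W$. We associate with $W$ its \emph{closure rank} $\rho(W)$, a signed version of F\"uredi's rank, and prove that $\NRD_n(R_{W,s})=\Omega(n^{t-\eps})$ for every integer $t\le\rho(W)$, every $\eps>0$ and all large $s$. The exponent $\rho(W)$ is optimal among instances whose witnesses lie near one assignment, and among instances built from cosets of an abelian group. For these instances, every fractional exponent therefore rounds up to the next integer as the arity grows.

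This gives a dichotomy at every level $t$. If $W$ is finite or periodic and contains $t$ consecutive integers, then either all $R_{W,s}$ are $t$-balanced and have non-redundancy $O(n^t)$, or their non-redundancy is $\Omega(n^{t+1-\eps})$ for all large $s$. We also show that, for every modulus, the exponent of uniform set systems with restricted intersection residues tends to an integer or to infinity as the set size grows in a fixed residue class.

The main tool is a realization theorem: every intersection-closed family of rank $\rho$, representable or not, is realized by Boolean functions of $k$ variables and degree at most $(1/\rho+\eps)k$, for some $k$.
\end{abstract}

\tableofcontents

\section{Introduction}

An instance of the constraint satisfaction problem $\CSP(R)$ applies a fixed predicate $R$ to tuples drawn from $n$ variables. It is \emph{non-redundant} if every constraint has a \emph{witness}, that is, an assignment violating this constraint and no other. The largest size of such an instance is denoted $\NRD_n(R)$. The parameter was introduced by Bessiere, Carbonnel and Katsirelos~\cite{BCK20}. It is tied to kernelization~\cite{CJP20,Car22}, and up to polylogarithmic factors it determines the size of sparsifiers~\cite{BG25} and the space needed to decide satisfiability in a stream~\cite{SV26a}.

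\paragraph{Symmetric Boolean CSPs.}
A Boolean predicate is \emph{symmetric} if it depends only on the Hamming weight $|x|$. Khanna, Putterman and Sudan~\cite{KPS25} found the first gap for this class: the growth is near-linear when the relevant weights form a full arithmetic progression, and at least quadratic otherwise. Sharma and Velusamy~\cite{SV26b} studied the higher exponents using two criteria. A $t$-balanced predicate has non-redundancy $O(n^t)$. A predicate that defines $\OR_t$, which is detected by Carbonnel's universal-cube test~\cite{Car22}, has non-redundancy $\Omega(n^t)$. The criteria agree up to arity $4$ and disagree on two predicates of arity $5$. For general Boolean predicates, recent work shows that exponents need not even be integers~\cite{BGJ26,BCG26}.

\paragraph{Large arity.}
To compare the criteria beyond small cases, we fix the accepted weights and let the arity grow. For $\emptyset\ne W\subsetneq\Z$ and $s\ge1$, put
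\[
R_{W,s}:=\{x\in\Bool^{2s}: |x|-s\in W\}.
\]
Every symmetric predicate is obtained from such a predicate with $W$ finite by fixing some coordinates. Periodic sets $W$ describe the modular constraints ``$|x|\bmod m\in L$''.

\paragraph{Connections to restricted intersections.}
Sharma and Velusamy reformulated their open cases as questions about set systems. A \emph{$(k,L)$-system} is a family of $k$-subsets of $[n]$ whose pairwise intersection sizes lie in $L\subseteq\{0,\dots,k-1\}$~\cite{DEF78}. It is a non-redundant instance in which each set is its own witness. F\"uredi~\cite{Fur83,Fur91} bounded the size of such a family by $O(n^{\rk(k,L)})$, where $\rk(k,L)$ is the largest rank of an associated intersection-closed family. He conjectured that the true exponent always exceeds $\rk(k,L)-1$. R\"odl and Tengan~\cite{RT06} confirmed this for families arising from Steiner systems. In general, however, the rank is far from the truth. Every rational number at least $1$ is an exponent~\cite{Fra86}, and the exponent is governed by almost entropic matroids~\cite{KT26}. Tokushige~\cite{Tok26} recently refuted the conjecture with examples of rank $2j$ and exponent $4j/3$.

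Constraints have one resource that set systems lack: a variable can be negated. This leads to the question studied here.
\begin{center}
\emph{Which exponents can be forced for $\NRD_n(R_{W,s})$ once the arity is large?}
\end{center}

\subsection{Our results}

We show that negations and large arity remove all the entropic obstructions, so that the rank itself is attained in the limit.

\begin{definition}[Closure rank]\label{def:rank}
A \emph{closure system} on a finite set $U$ is a family $\cC\subseteq2^U$ that contains $U$ and is closed under intersection. Its \emph{rank} $\rk(\cC)$ is the least size of a subset of $U$ that lies in no member other than $U$.

For $v\in\Z\setminus W$, a \emph{$(W,v)$-system} is a closure system with weights $\omega:U\to\Z$ such that $U$ has total weight $v$ and every other member has total weight in $W$. Let $\rho(W,v)$ be the supremum of the ranks of $(W,v)$-systems. The \emph{closure rank} of $W$ is $\rho(W):=\sup_{v\notin W}\rho(W,v)$. It is a positive integer or $\infty$.
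\end{definition}

F\"uredi's rank corresponds to taking all weights equal to $1$. The universal-cube test corresponds to taking $\cC$ to be a Boolean lattice.

\begin{theorem}[Lower-bound criterion]\label{thm:lower}
Let $\emptyset\ne W\subsetneq\Z$ and let $t\le\rho(W)$ be a positive integer. There is a constant $C=C(W,t)$ such that, for all $0<\eps\le1/2$ and all $s\ge\exp(\eps^{-C})$,
\[
\NRD_n(R_{W,s})=\Omega(n^{t-\eps}).
\]
\end{theorem}

\paragraph{Optimality for local and abelian instances.}
An instance is \emph{$D$-local} if its witnesses can be chosen within Hamming distance $D$ of one fixed assignment. This includes all $(k,L)$-systems. An instance is \emph{$\delta$-abelian} if its constraints are indexed bijectively by a subset of density at least $\delta$ in a finite abelian group $G$, and the $i$th entry of the constraint indexed by $g$ depends only on the coset $g+H_i$, for subgroups $H_i$ of index at most $n$. Here the witnesses are arbitrary. This includes the usual product and linear-algebraic constructions and their dense subinstances.

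\begin{theorem}[Upper bound for local and abelian instances]\label{thm:upper}
Suppose $\rho(W)<\infty$, and fix $s$. There is a constant $C=C(W,s)$ such that a non-redundant instance of $\CSP(R_{W,s})$ on $n$ variables has
\begin{enumerate}
\item at most $C(D+1)^{2s}\,n^{\rho(W)}$ constraints if it is $D$-local;
\item at most $C\delta^{-C}\,n^{\rho(W)}$ constraints if it is $\delta$-abelian.
\end{enumerate}
\end{theorem}

The instances proving Theorem~\ref{thm:lower} are both $2s$-local and $1$-abelian. So in either class the best exponent tends to exactly $\rho(W)$ as $s\to\infty$. In particular, any construction in these classes that exceeds $n^t$ by an unbounded factor, with $D$ or $\delta$ fixed, can be improved to $n^{t+1-\eps}$ at larger arity.

\paragraph{A dichotomy at every level.}
Suppose $W$ contains $t$ consecutive integers. Then $R_{W,s}$ defines $\OR_t$ for large $s$. For finite or periodic $W$, we show that $t$-balancedness decides whether this is the end of the story.

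\begin{theorem}\label{thm:dichotomy}
Let $W\subsetneq\Z$ be finite or periodic, and suppose it contains $a,a+1,\dots,a+t-1$, where $t\ge1$. Exactly one of the following holds.
\begin{enumerate}
\item $W=\{v\in\Z: g\text{ divides }\binom{v-a}{t}\}$ for some integer $g\ge0$. Every $R_{W,s}$ is $t$-balanced, and $\NRD_n(R_{W,s})=\Theta(n^t)$ for all large $s$.
\item For every $\eps>0$ and all large $s$, we have $\NRD_n(R_{W,s})=\Omega(n^{t+1-\eps})$.
\end{enumerate}
\end{theorem}

For $t=1$ this is the gap of~\cite{KPS25}, which is known in a sharper form. The two exceptional weight sets of~\cite{SV26b}, namely $\{0,2,3\}$ and $\{1,2,4\}$, each consist of an interval and one further point. For every set of this shape we determine which criterion is right in the limit.

\begin{corollary}\label{cor:interval}
Let $W=\{0,1,\dots,t-1,q\}$ with $q>t\ge2$. For every $\eps>0$ and all large $s$,
\[
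\Omega(n^{t+1-\eps})\le\NRD_n(R_{W,s})\le O(n^{t+1}).
\]
For every $s$, the universal-cube test certifies an exponent of at most $t$.
\end{corollary}

For special pairs $(t,q)$, finite geometries already give the exponent $t+1$. In general, the best earlier bound we know of is $t+\eta$ for a small $\eta=\eta(t,q)>0$, from~\cite{RT06} and the existence of designs~\cite{Kee14}.

\paragraph{Modular set systems.}
Modulo $m$, a negative weight can be replaced by a positive one. We obtain a statement about all uniform families, with no structural assumption.

\begin{theorem}\label{thm:modular}
Let $m\ge2$, let $W$ be a nonempty union of residue classes modulo $m$, and let $v\notin W$. Let $M(n,k)$ be the largest size of a family of $k$-subsets of $[n]$ whose pairwise intersection sizes lie in $W$. Then
\[
\lim_{\substack{k\to\infty\\ k\equiv v\ (\mathrm{mod}\ m)}}\ \limsup_{n\to\infty}\frac{\log M(n,k)}{\log n}=\rho(W,v).
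\]
In particular, this limit is an integer or $\infty$.
\end{theorem}

\paragraph{Realizing closure systems.}
All the lower bounds come from one statement about Boolean functions.

\begin{theorem}[Realization]\label{thm:realization}
Let $\cC$ be a closure system of rank $\rho\ge1$ on $U$, and let $0<\eps\le1/2$. There are $k\le\eps^{-O_{\cC}(1)}$ and functions $x_u:\Bool^k\to\Bool$, $u\in U$, of degree at most $(1/\rho+\eps)k$, such that $\{u:x_u(y)=1\}$ belongs to $\cC$ for every $y$, and equals $U$ exactly when $y=0$.
\end{theorem}

The constant $1/\rho$ is optimal: some $\rho$ of the functions multiply to the indicator of $0$, which has degree $k$. The theorem applies, for instance, to the flats of any matroid, whether or not it is almost entropic.

\paragraph{Earlier techniques.}
The passage from a low-degree polynomial to a large set system is standard; see Frankl~\cite{Fra86}, Grolmusz~\cite{Gro00} and Kutin~\cite{Kut02}. Its analogue for non-redundancy appears in~\cite{BGJ25}. Signed combinations of subspaces were used by Bukh~\cite{Buk17} to build low-rank matrices with few distinct entries. Our proof of Theorem~\ref{thm:realization} is in the spirit of the composed low-degree functions of Nisan and Wigderson~\cite{NW95} and the subcube partitions of Shigeta and Amano~\cite{SA15}, but uses none of their results. Part~1 of Theorem~\ref{thm:upper} is an application of F\"uredi's delta-system method.

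\subsection{Organization}
Section~\ref{sec:prelim} fixes notation and states the results we quote. Section~\ref{sec:computing} recasts closure rank as a test on polynomials and derives Theorem~\ref{thm:dichotomy} and Corollary~\ref{cor:interval}. Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}. Section~\ref{sec:lower}, which can be read on its own, proves Theorems~\ref{thm:realization} and~\ref{thm:lower}. Section~\ref{sec:modular} treats modular set systems, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Basic notation}
We write $[n]=\{1,\dots,n\}$ and $\omega(F)=\sum_{u\in F}\omega(u)$. Asymptotic notation refers to $n\to\infty$, and its constants may depend on all other fixed parameters. For $x\in\Z$ we put $\binom xj=x(x-1)\cdots(x-j+1)/j!$. Modulo a positive integer $M$, this is periodic in $x$ with period $j!M$.

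A function $f:\Bool^k\to\Z$ is a unique multilinear polynomial with integer coefficients, whose degree is $\deg f$. Expanding in the variables $1-y_i$ gives
\begin{equation}\label{eq:expansion}
f(y)=\sum_{T\subseteq[k]}c_T\,\one[y_T=0],\qquad c_T\in\Z,\quad |c_T|\le2^k\max|f|.
\end{equation}
If $c_T\ne0$, then $T$ is contained in the set of variables of some monomial of $f$.

\subsection{CSPs and closure systems}
We use the literal model. Each entry of a constraint is a variable, a negated variable or a constant, and repetitions are allowed. This does not affect the exponent of $\NRD_n$~\cite[Section~6]{SV26b}. The \emph{value} of an $R_{W,s}$-constraint under an assignment is the Hamming weight of its tuple minus $s$. The constraint is satisfied when its value lies in $W$.

Given a weighted closure system, we may adjoin a new element of weight $c$ to the ground set and to every member. This preserves the rank and adds $c$ to every total weight. We call it \emph{adding the constant $c$}. We may also negate all weights. Hence $\rho(W)$ is invariant under translating and reflecting $W$.

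We quote two results.

\begin{theorem}[{\cite[Theorem~3.5]{CJP20}, \cite[Section~4]{SV26b}}]\label{thm:cjp}
Let $R\subseteq\Bool^r$. Suppose that for each $z\notin R$ some polynomial of degree at most $t$, over $\mathbb Q$ or over a ring $\Z/g\Z$, vanishes on $R$ but not at $z$. Then $R$ is $t$-balanced and $\NRD_n(R)=O(n^t)$. Conversely, every $t$-balanced relation has such polynomials.
\end{theorem}

The reader may take this as the definition of $t$-balancedness. For a $t$-uniform hypergraph $H$ and $0\le i<t$, let $d_i(H)$ be the greatest common divisor, over all $i$-sets of vertices, of the number of edges containing the set.

\begin{theorem}[Glock, K\"uhn, Lo and Osthus~\cite{GKLO23}; see also Keevash~\cite{Kee14}]\label{thm:designs}
For every $t$-uniform hypergraph $F$ with at least one edge, there are $c>0$ and $v_0$ with the following property. Let $H$ be a $t$-uniform hypergraph on $v\ge v_0$ vertices in which every $(t-1)$-set lies in at least $(1-c)v$ edges. If $d_i(F)$ divides $d_i(H)$ for all $0\le i<t$, then the edges of $H$ can be partitioned into copies of $F$.
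\end{theorem}

\section{Computing non-redundancy at large arity}\label{sec:computing}

\subsection{A covering test}

For $R_{W,s}$, the universal $k$-cube test asks for a \emph{linear} function $f:\Bool^k\to\Z$ with $f(0)\notin W$ and $f(y)\in W$ for all $y\ne0$, whose coefficients are small enough to fit the arity. A function of degree $d$ with the same property gives the exponent $k/d$, as we recall in Section~\ref{sec:instance}. The next lemma, together with Theorem~\ref{thm:lower}, improves $k/d$ to the number of monomials needed to cover all variables.

\begin{lemma}\label{lem:cover}
Let $f:\Bool^k\to\Z$ satisfy $f(0)=v\notin W$ and $f(y)\in W$ for $y\ne0$. Suppose that every collection of at most $t$ monomials of $f$ misses some variable. Then $\rho(W,v)\ge t+1$.
\end{lemma}

\begin{proof}
Expand $f$ as in \eqref{eq:expansion}. Let $U=\{T:c_T\ne0\}$ and $\omega(T)=c_T$. The sets $\lambda(y)=\{T\in U:y_T=0\}$ form a closure system, because $\lambda(0)=U$ and $\lambda(y)\cap\lambda(y')=\lambda(y\vee y')$. Since $\omega(\lambda(y))=f(y)$, this is a $(W,v)$-system, and $\lambda(y)\ne U$ for $y\ne0$. Any $t$ or fewer elements of $U$ miss some variable $j$, so they lie in $\lambda(e_j)$, where $e_j$ is the $j$th unit vector.
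\end{proof}

Designs are a second source of closure systems.

\begin{lemma}\label{lem:design}
Let $\{0,\dots,t-1\}\subseteq W$, and let $v\ge t$ with $v\notin W$. Suppose there are subsets of $[v]$, called blocks, with sizes in $W$, such that every $t$-subset lies in exactly one block. Then $\rho(W,v)\ge t+1$.
\end{lemma}

\begin{proof}
Take $[v]$, the blocks, and all sets of size less than $t$, with unit weights. Two blocks meet in fewer than $t$ points, so this is a $(W,v)$-system. Every $t$-set lies in a block, and no block equals $[v]$.
\end{proof}

\subsection{The dichotomy}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
The two alternatives exclude each other. Suppose first that $W$ has the form in alternative~1. Then $g\ne1$, as $W\ne\Z$. The function $\binom{|x|-s-a}{t}$ is a multilinear integer polynomial of degree at most $t$. Over $\Z/g\Z$, or over $\mathbb Q$ if $g=0$, it vanishes exactly on $R_{W,s}$. Theorem~\ref{thm:cjp} gives $t$-balancedness and the upper bound. Since $W\ne\Z$, some $t$ consecutive elements of $W$ are preceded or followed by a non-element. For large $s$, fixing and possibly negating coordinates therefore turns $R_{W,s}$ into $\OR_t$. This gives the lower bound $\Omega(n^t)$.

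Now suppose that $W$ does not have this form. By Theorem~\ref{thm:lower} it suffices to prove $\rho(W)\ge t+1$. After translating, we may assume $a=0$. Write $K_w$ for the complete $t$-uniform hypergraph on $w\ge t$ vertices, so that $d_i(K_w)=\binom{w-i}{t-i}$. Put $M_w=\prod_{0\le i<t}d_i(K_w)$.

\medskip\noindent\emph{Finite $W$.}
The case $g=0$ is excluded, so $W\ne\{0,\dots,t-1\}$. After reflecting by $x\mapsto t-1-x$ if necessary, $W$ contains some $w\ge t$. Choose a large $v>\max W$ with $v\equiv w\pmod{t!M_w}$. Then $d_i(K_w)$ divides $d_i(K_v)$ for each $i$. By Theorem~\ref{thm:designs}, $K_v$ decomposes into copies of $K_w$, and Lemma~\ref{lem:design} applies.

\medskip\noindent\emph{Periodic $W$.}
Let $m$ be a period and let $g=\gcd\{\binom wt:w\in W\}>0$. By assumption there is $v_1\notin W$ such that $g$ divides $\binom{v_1}t$.

Fix $w_0\in W$ with $w_0>t$, and let $B=W\cap[w_0,\,w_0+m\,t!M_{w_0})$. Every element of $W$ is congruent to an element of $B$ modulo $t!M_{w_0}$, and $w_0\in B$. Hence, for $0\le i<t$,
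\[
\gcd_{w\in B}\binom{w-i}{t-i}=\gcd_{w\in W}\binom{w-i}{t-i}.
\]
For $i=0$ this equals $g$. For $i\ge1$ it equals $1$, because $w=i-1$ lies in $W$ and $\binom{-1}{t-i}=\pm1$.

Let $F$ be the vertex-disjoint union of the $K_w$ with $w\in B$, and let $h$ be its number of edges. Then $d_0(F)=h$ and $d_i(F)=1$ for $1\le i<t$. Take a large $v\equiv v_1\pmod{m\,t!g}$. Then $v\notin W$ and $g$ divides $\binom vt$. So there are integers $0\le n_w<h$ with
\[
\sum_{w\in B}n_w\binom wt\equiv\binom vt\pmod h.
\]
From $K_v$ delete the edges of $n_w$ copies of $K_w$ for each $w\in B$, all pairwise vertex-disjoint. The number of remaining edges is divisible by $h$, and every $(t-1)$-set lies in $v-O(1)$ of them. By Theorem~\ref{thm:designs} they decompose into copies of $F$. Thus $K_v$ decomposes into complete hypergraphs with orders in $B$, and Lemma~\ref{lem:design} applies again.
\end{proof}

\begin{example}
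Consider the constraint $|x|\bmod m\in\{0,1\}$. If $m$ is an odd prime, alternative~1 holds with $t=2$ and $g=m$, so the non-redundancy is $\Theta(n^2)$ at all large arities. If $m=6$, then $g$ would divide both $\binom62=15$ and $\binom72=21$, hence also $\binom32$, although the weight $3$ is rejected. So modulo $6$ the non-redundancy is $\Omega(n^{3-\eps})$ at all large arities.
\end{example}

\subsection{An interval and a point}

\begin{proof}[Proof of Corollary~\ref{cor:interval}]
The set $W$ is finite and is not an interval, so alternative~2 of Theorem~\ref{thm:dichotomy} holds. The upper bound follows from Theorem~\ref{thm:cjp}, applied to $\prod_{w\in W}(|x|-s-w)$.

Suppose the universal-cube test certified an exponent greater than $t$. After restricting variables, we get a linear function $f(y)=v+\sum_{i=1}^{t+1}g_iy_i$ with $v\notin W$ and $f(y)\in W$ for all $y\ne0$. No $g_i$ is zero. Start at the minimum of $f$ and flip the variables one at a time, in any order. This passes through $t+2$ increasing values, which must be all of $W\cup\{v\}$. Comparing the first steps of different orders shows that all $|g_i|$ are equal. So $W\cup\{v\}$ is an arithmetic progression. The value $v$ is attained only once, so it is an endpoint. Then $W$ is an arithmetic progression, contrary to $q>t\ge2$.
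\end{proof}

\section{Upper Bound}\label{sec:upper}

In this section we prove Theorem~\ref{thm:upper}. In both parts we extract a closure system from a large instance.

\subsection{Local instances}

For $a,b\in[n]^k$, let $\agr(a,b)=\{i:a_i=b_i\}$. The following lemma is a partite form of F\"uredi's theorem~\cite{Fur83}. We include his argument for completeness.

\begin{lemma}\label{lem:furedi}
For every nonempty $\cF\subseteq[n]^k$ there is a closure system $\cC\subseteq\{\agr(a,b):a,b\in\cF\}$ on $[k]$ with $|\cF|=O_k(n^{\rk(\cC)})$.
\end{lemma}

\begin{proof}
Assume $k\ge1$. Let $\mathcal A$ be the family of agreement sets of distinct members of $\cF$. If $\cC=\mathcal A\cup\{[k]\}$ is closed under intersection, we are done: projection to a set contained in no member of $\mathcal A$ is injective on $\cF$, so $|\cF|\le n^{\rk(\cC)}$. Otherwise we find a subfamily of size at least $|\cF|/(2^kk^2)$ with fewer agreement sets. This can happen at most $2^k$ times, which proves the lemma.

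Call $k+1$ tuples an \emph{$I$-sunflower} if any two of them agree exactly on $I$. Repeatedly delete a tuple $a$ if, for some $I\in\mathcal A$, no $I$-sunflower among the remaining tuples agrees with $a$ on $I$. Charge the deletion to $I$.

Suppose some tuple survives, and let $I,J\in\mathcal A$. There are survivors $a,b$ with $\agr(a,b)=I$, and there is a $J$-sunflower agreeing with $b$ on $J$. At each coordinate outside $J$, at most one of its members agrees with $a$. So some member $c$ has $\agr(a,c)=I\cap J$. Thus $\mathcal A$ is closed under intersection, contrary to assumption.

Hence all tuples are deleted, and some $I\in\mathcal A$ is charged for at least $2^{-k}|\cF|$ of them. These contain no $I$-sunflower, since none of its members could have been the first to be deleted. Split them into classes by their projection to $I$. In each class take a maximal subfamily whose members pairwise agree exactly on $I$. It has at most $k$ members, and every tuple of the class agrees with one of them somewhere outside $I$. So at least a $1/k^2$ fraction of the class shares one value at one coordinate outside $I$. Keep these tuples in each class. The set $I$ is no longer an agreement set.
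\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, part 1]
Let $\sigma$ be the fixed assignment. For each constraint $A$, choose a set $X_A$ of at most $D$ variables such that flipping $\sigma$ on $X_A$ gives a witness for $A$. List the distinct variables of $A$ as $a^A_1,\dots,a^A_k$, where $k\le2s$. When $\sigma$ is flipped on a set $X$, the value of $A$ has the form
\[
c+\sum_{i:\,a^A_i\in X}\omega(i),
\]
with integers $c,\omega(i)$ of absolute value at most $2s$. Let $I=\{i:a^A_i\in X_A\}$. At the loss of a factor depending only on $s$, we may assume that $k,c,\omega,I$ are the same for all constraints.

Independently give each variable each color $i\in[k]$ with probability $1/(2s(D+1))$, and leave it blank otherwise. Keep $A$ if each $a_i^A$ has color $i$ and all other variables in $X_A$ are blank. This has probability at least $e^{-1}(2s(D+1))^{-2s}$. Fix a coloring that keeps at least this fraction of the constraints.

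For kept constraints $A$ and $B$, the value of $B$ under the witness for $A$ is
\[
c+\omega\bigl(I\cap\agr(a^A,a^B)\bigr).
\]
It lies in $W$ if and only if $A\ne B$. In particular the tuples $a^A$ are distinct. Apply Lemma~\ref{lem:furedi} to them. Give the resulting closure system the weights $\omega(i)\one[i\in I]$ and add the constant $c$. This is a $(W,c+\omega(I))$-system, so its rank is at most $\rho(W)$. The bound follows.
\end{proof}

\subsection{Abelian instances}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, part 2]
Let $S\subseteq G$ index the constraints. Put $t=\rho(W)$ and $k=(2s)^t$. For $\tau\in[2s]^t$, the subgroup $H_\tau=H_{\tau_1}\cap\dots\cap H_{\tau_t}$ has at least $|G|/n^t$ elements. Choose $g\in G$ and $z_\tau\in H_\tau$ uniformly and independently. For $y\in\Bool^{[2s]^t}$ put $g(y)=g+\sum_\tau y_\tau z_\tau$.

If $S'\subseteq G$ has density $\beta$ and $z$ is uniform in a subgroup, then $S'\cap(S'-z)$ has expected density at least $\beta^2$, by Cauchy--Schwarz over the cosets. Applying this $k$ times, with Jensen's inequality, shows that all points $g(y)$ lie in $S$ with probability at least $\delta^{2^k}$. The probability that $g(y)=g$ for some $y\ne0$ is at most $2^kn^t/|G|$.

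Suppose $|G|>2^k\delta^{-2^k}n^t$. Then we can fix a choice with all $g(y)\in S$ and with $g(y)\ne g$ for $y\ne0$. Let $f(y)$ be the value of the constraint $g(y)$ under a witness for the constraint $g$. Then $f(0)\notin W$ and $f(y)\in W$ for $y\ne0$.

Now $f=f_1+\dots+f_{2s}-s$, where $f_i(y)$ depends only on $g(y)+H_i$. So $f_i$ does not involve $y_\tau$ if $i$ occurs in $\tau$. Monomials taken from $f_{i_1},\dots,f_{i_t}$ therefore all miss the variable $y_{(i_1,\dots,i_t)}$. Lemma~\ref{lem:cover} gives $\rho(W)\ge t+1$, a contradiction. Hence $|S|\le|G|\le2^k\delta^{-2^k}n^t$.
\end{proof}

\section{Lower Bound}\label{sec:lower}

The proof of Theorem~\ref{thm:realization} has two ingredients. The first adds a Boolean function in general position with respect to given ones, at almost no cost in degree. It plays the role of a generic linear combination, and it realizes the uniform matroid of rank $\rho$. The second eliminates the unwanted sets of size less than $\rho$ one at a time, from largest to smallest. While a set is being eliminated, all smaller sets are still allowed, so the first ingredient is all that this step requires.

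\subsection{Tests and rounds}

Let $Q=\Bool^k$. The \emph{cost} of a function $f:Q\to\Z$ is $\deg(f)/k$. A \emph{test} is a function $x:Q\to\Bool$ with $x(0)=1$. Given tests $(x_u)_{u\in U}$ on $Q$, the \emph{label} of $y\in Q$ is
\[
\lambda(y)=\{u\in U:x_u(y)=1\}.
\]
The tests \emph{realize} a closure system $\cD$ on $U$ if $\lambda(y)\in\cD\setminus\{U\}$ for every $y\ne0$.

Fix a positive integer $N$. A \emph{round} replaces $Q$ by $Q^N=\Bool^{kN}$. We view its elements as \emph{words} $\mathbf y=(y_1,\dots,y_N)$ with \emph{letters} $y_i\in Q$. A test $x$ on $Q$ is carried along as
\[
x^*(\mathbf y)=\prod_i x(y_i).
\]
This does not increase its cost. The label of a word is the intersection of the labels of its letters, so a realization of $\cD$ remains one. After several rounds we still regard points as words over the original $Q$, and $x^*$ still denotes the product over all letters.

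\begin{lemma}\label{lem:cost}
Let $f:Q^N\to\Z$ be an integer combination of products $\prod_ig_i(y_i)$. Suppose that in each product all but at most two of the functions $g_i$ have cost at most $\theta$. Then $f$ has cost at most $\theta+2/N$.
\end{lemma}

\begin{proof}
Every function on $Q$ has degree at most $k$, so each product has degree at most $N\theta k+2k$.
\end{proof}

\subsection{Tests in general position}

Multiplying tests can add their costs. The next two lemmas give a cheap substitute for the product. It is correct on all words where one test is the smallest on every letter, and it is Boolean everywhere.

\begin{lemma}\label{lem:two}
Let $a,b$ be tests on $Q$ of cost at most $\theta$. There is a test $c$ on $Q^N$ of cost at most $\theta+2/N$ such that
\begin{enumerate}
\item $c(\mathbf y)=a^*(\mathbf y)$ if $a(y_i)\le b(y_i)$ for all $i$;
\item $c(\mathbf y)=b^*(\mathbf y)$ if $b(y_i)\le a(y_i)$ for all $i$.
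\end{enumerate}
\end{lemma}

\begin{proof}
Write $a_i=a(y_i)$ and $b_i=b(y_i)$. Define
\begin{align*}
S&=\sum_{j}\Bigl(\prod_{i<j}b_i\Bigr)\,a_j(1-b_j)\,\Bigl(\prod_{i>j}a_i\Bigr),\\
T&=\sum_{l<j}\Bigl(\prod_{i<l}a_i\Bigr)\,b_l(1-a_l)\,\Bigl(\prod_{l<i<j}b_i\Bigr)\,a_j(1-b_j)\,\Bigl(\prod_{i>j}a_i\Bigr),
\end{align*}
and put $c=a^*+T-S$. Lemma~\ref{lem:cost} bounds the cost.

We check that $c$ is Boolean. In a nonzero term of $S$, the index $j$ is the first with $b_j=0$. In a nonzero term of $T$, the index $l$ is the first with $a_l=0$, and $j$ is the first later index with $b_j=0$. So $S,T\in\Bool$. Also $T=1$ forces $a^*=0$, so $a^*+T\le1$.

Suppose $S=1$, through the index $j$. Then $a_i=1$ for $i\ge j$ and $b_i=1$ for $i<j$. If no $a_i$ is zero, then $a^*=1$. Otherwise the first index $l$ with $a_l=0$ satisfies $l<j$, and the term $(l,j)$ of $T$ equals $1$. Thus $S\le a^*+T\le1$, and $c$ is Boolean.

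In case~1 every factor $a_j(1-b_j)$ vanishes, so $S=T=0$ and $c=a^*$. In particular $c(0)=1$. In case~2 every factor $b_l(1-a_l)$ vanishes, so $T=0$. Moreover $S=1$ exactly when $a^*=1$ and $b^*=0$. So $c=a^*b^*=b^*$.
\end{proof}

\begin{lemma}\label{lem:min}
Let $x_1,\dots,x_h$ be tests on $Q$ of cost at most $\theta$. After $h-1$ rounds there is a test $c$ of cost at most $\theta+2(h-1)/N$ with the following property. If $j\in[h]$ and every letter $y$ of a word $\mathbf y$ satisfies $x_j(y)=\min_lx_l(y)$, then $c(\mathbf y)=x_j^*(\mathbf y)$.
\end{lemma}

\begin{proof}
For $h=1$ take $c=x_1$. For $h>1$, let $c'$ be the test obtained from $x_1,\dots,x_{h-1}$, on a power $Q'$ of $Q$. Apply Lemma~\ref{lem:two} on $Q'$ to $a=c'$ and $b=x_h^*$. Split a word as in the statement into blocks from $Q'$.

If $j<h$, then $c'=x_j^*\le x_h^*$ on each block, and case~1 gives $c=x_j^*$. Suppose $j=h$. On a block with $x_h^*=1$, all tests equal $1$ on all letters, so $c'=x_1^*=1$. Thus $x_h^*\le c'$ on each block, and case~2 gives $c=x_h^*$.
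\end{proof}

Call a family of tests indexed by $E$ \emph{$p$-uniform} if each of its labels either equals $E$ or has fewer than $p$ elements. This property is preserved by rounds.

\begin{lemma}\label{lem:uniform}
Let $F\subseteq E$ be finite sets, and let $(x_u)_{u\in F}$ be tests of cost at most $\theta$. After some number $r\le|E|^2$ of rounds, depending only on $|F|$ and $|E|$, the family $(x_u^*)_{u\in F}$ extends to an $|F|$-uniform family of tests indexed by $E$, of cost at most $\theta+2r/N$.
\end{lemma}

\begin{proof}
Let $p=|F|$. If $p=0$, use constant tests. Otherwise the given family is trivially $p$-uniform. It suffices to add one test to a $p$-uniform family $(x_u)_{u\in E'}$ with $|E'|\ge p$. Let $c$ be the test that Lemma~\ref{lem:min} produces from this family.

Fix a word, and let $I=\{u\in E':x_u^*=1\}$. If $I=E'$, then all tests equal $1$ on all letters, so $c=1$. If $|I|\le p-2$, then the new label has fewer than $p$ elements whatever $c$ is.

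It remains to consider $|I|=p-1$. Choose $u\in E'\setminus I$. Every letter has a label containing $I$. If this label also contains $u$, then it equals $E'$ by uniformity. So $x_u$ is the smallest test on every letter, and $c=x_u^*=0$. The new label is $I$.
\end{proof}

\subsection{Eliminating one label}

\begin{lemma}\label{lem:delete}
Let $\cC$ be a closure system of rank $\rho$ on $U$, and let $0\le p<\rho$. Let $\cK$ consist of all subsets of $U$ of size less than $p$ and some subsets of size $p$. Let $F\in\cK\setminus\cC$ have size $p$.

Suppose $\cD=\cC\cup\cK$ is realized by tests of cost at most $\theta$. Then, after some number $r\le|U|^2+1$ of rounds, $\cD'=\cD\setminus\{F\}$ is realized by tests of cost at most $\theta+2r/N$.
\end{lemma}

\begin{proof}
Both $\cD$ and $\cD'$ are unions of $\cC$ with a family closed under taking subsets, so both are closure systems. Let $E$ be the least member of $\cC$ containing $F$. Since $p<\rho$, we have $E\ne U$.

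Apply Lemma~\ref{lem:uniform} to the tests indexed by $F$, and carry all other tests along. Call the resulting cube $Q$. On $Q$ we have a realization $(x_u)_{u\in U}$ of $\cD$, with labels $\lambda$. We also have a $p$-uniform family $(z_u)_{u\in E}$, with labels $\mu$, such that $z_u=x_u$ for $u\in F$. Each $\mu(y)$ equals $E$ or has size less than $p$, so $\mu(y)\in\cD'$.

Call a letter $y\in Q$ a \emph{marker} if $\lambda(y)=F$. Perform one more round. For $u\notin E\setminus F$ put $x'_u=x_u^*$. For $u\in E\setminus F$ put
\[
x'_u(\mathbf y)=x_u^*(\mathbf y)+\sum_j\Bigl(\prod_{i<j}x_u(y_i)\Bigr)\,\one[\lambda(y_j)=F]\,\Bigl(\prod_{i>j}z_u(y_i)\Bigr).
\]
Lemma~\ref{lem:cost} bounds the cost.

If the word contains no marker, then $x'_u=x_u^*$ for all $u$. Its label is $\bigcap_i\lambda(y_i)$, an intersection of members of $\cD'$. This equals $U$ exactly when every letter is $0$.

Otherwise, let $y_j$ be the first marker. For $u\in E\setminus F$ we have $x_u(y_j)=0$. So $x_u^*=0$, and only the $j$th term of the sum can be nonzero. In particular $x'_u$ is Boolean. For $u\notin E$ we have $x'_u=0$. For $u\in F$ we have $x_u(y_j)=1$ and $z_u=x_u$. The label of the word is therefore
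\[
E\ \cap\ \bigcap_{i<j}\lambda(y_i)\ \cap\ \bigcap_{i>j}\mu(y_i).
\]
This is again an intersection of members of $\cD'$, and it is contained in $E\ne U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:realization}]
Start with the tests $1-y_1,\dots,1-y_\rho$ on $\Bool^\rho$, indexed by any $\rho$ elements of $U$. They have cost $1/\rho$. Lemma~\ref{lem:uniform} extends them to a $\rho$-uniform family indexed by $U$. Its label equals $U$ only at $0$, because the first $\rho$ tests already have this property. So it realizes
\[
\cC\cup\{F\subseteq U:|F|<\rho\}.
\]
Use Lemma~\ref{lem:delete} to remove the sets not in $\cC$ one at a time, in order of non-increasing size. The result realizes $\cC$.

The total number of rounds is at most a positive constant $K$ depending only on $|U|$. Take $N=\lceil2K/\eps\rceil$. Then every test has cost at most $1/\rho+\eps$, and the final cube has dimension $k\le\rho N^K=\eps^{-O_{\cC}(1)}$.
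\end{proof}

\subsection{Main NRD lower bound proof}\label{sec:instance}

\begin{lemma}\label{lem:poly}
Suppose there is a $(W,v)$-system of rank at least $t\ge1$. For every $0<\eps\le1/2$ there are $k\le\eps^{-O(1)}$ and $f:\Bool^k\to\Z$ with
\[
f(0)=v,\qquad f(y)\in W\ \text{ for }y\ne0,\qquad \frac k{\deg f}\ge t-\eps,\qquad \max|f|=O(1).
\]
The implied constants depend only on the system.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:realization} with $\eps/t^2$ in place of $\eps$, and put $f=\sum_u\omega(u)x_u$. Then $f(y)$ is the weight of the label of $y$, and $k/\deg f\ge(1/t+\eps/t^2)^{-1}\ge t-\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $v\notin W$ and a $(W,v)$-system of rank at least $t$. Take $f$ from Lemma~\ref{lem:poly}, let $d=\deg f$, and expand $f$ as in \eqref{eq:expansion}. Put $c^+=\sum_{c_T>0}c_T$ and $c^-=\sum_{c_T<0}|c_T|$. Both are at most $4^k\max|f|$. So both are at most $s$ if $s\ge\exp(\eps^{-C})$ for a suitable $C$.

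Let $q\ge2$. Introduce a variable $z_{T,b}$ for each $T$ with $c_T\ne0$ and each $b\in(\Z/q\Z)^T$. There are at most $2^kq^d$ variables. For each $a\in(\Z/q\Z)^k$, form a constraint from
\begin{itemize}
\item $c_T$ copies of $z_{T,a_T}$ for each $T$ with $c_T>0$;
\item $|c_T|$ copies of $\neg z_{T,a_T}$ for each $T$ with $c_T<0$;
\item $s-c^-$ constants $1$ and $s-c^+$ constants $0$.
\end{itemize}
It has $2s$ entries, and its value is $\sum_Tc_Tz_{T,a_T}$.

Fix $a$, and set exactly the variables of its constraint to $1$. The constraint indexed by $a'$ then has value
\[
\sum_Tc_T\one[a'_T=a_T]=f(y),\qquad\text{where }y_i=\one[a'_i\ne a_i].
\]
This is $v\notin W$ if $a'=a$, and lies in $W$ otherwise. So the $q^k$ constraints form a non-redundant instance. It is $2s$-local, and it is $1$-abelian with $G=(\Z/q\Z)^k$. Taking $q=\lfloor(n/2^k)^{1/d}\rfloor$ gives $\Omega(n^{k/d})=\Omega(n^{t-\eps})$ constraints.
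\end{proof}

Every witness gives its own constraint the same value $v$. So, for $t\le\rho(W,v)$, the bound also holds for the conditional non-redundancy of $R_{W,s}$ relative to the predicate that additionally accepts the value $v$, in the sense of~\cite{BG25}.

\section{Modular Set Systems}\label{sec:modular}

\begin{proof}[Proof of Theorem~\ref{thm:modular}]
Write $\alpha(k)=\limsup_n\log M(n,k)/\log n$. Adding $m$ new common points to all sets shows that $\alpha(k+m)\ge\alpha(k)$. So the limit exists and equals the supremum of $\alpha(k)$ over $k\equiv v\pmod m$.

For the upper bound, take a family of size $M(n,k)$ with $k\equiv v\pmod m$. Under some partition of $[n]$ into $k$ parts, at least a $k!/k^k$ fraction of the sets meet every part once. View these sets as tuples in $[n]^k$, so that intersection sizes are sizes of agreement sets. Apply Lemma~\ref{lem:furedi}. Give the resulting closure system unit weights and add the constant $v-k$, which is a multiple of $m$. This is a $(W,v)$-system. Hence $\alpha(k)\le\rho(W,v)$.

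For the lower bound, let $t\le\rho(W,v)$ be a positive integer. Take $f:\Bool^h\to\Z$ of degree $d$ from Lemma~\ref{lem:poly}, and expand it as in \eqref{eq:expansion}. Let $c'_T\in\{0,\dots,m-1\}$ be the residue of $c_T$. For $a\in[q]^h$ put
\[
A_a=\{(T,a_T,j): T\subseteq[h],\ 1\le j\le c'_T\}.
\]
These sets lie in a ground set of size $O(q^d)$, and all have the same size $k\equiv f(0)=v\pmod m$. For $a\ne a'$ we have $|A_a\cap A_{a'}|\equiv f(y)\pmod m$ for some $y\ne0$. So the intersection size lies in $W$, and in particular $A_a\ne A_{a'}$. Thus $\alpha(k)\ge h/d\ge t-\eps$. Since $t$ and $\eps$ were arbitrary, the theorem follows.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Closure rank gives a lower-bound criterion for symmetric predicates of large arity, and it is exact in the limit for local and for abelian instances. Let $e(W)$ be the supremum over $s$ of $\limsup_n\log\NRD_n(R_{W,s})/\log n$. Let $u(W)$ be the least $t$, possibly infinite, for which all $R_{W,s}$ are $t$-balanced. Theorems~\ref{thm:lower} and~\ref{thm:cjp} give
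\[
\rho(W)\le e(W)\le u(W).
\]
Equality holds for the sets in Corollary~\ref{cor:interval} and in the first alternative of Theorem~\ref{thm:dichotomy}. We do not prove equality in general. The identity $\rho(W)=u(W)$ would show that $t$-balancedness determines the limiting exponent for every $W$. By Theorem~\ref{thm:lower}, what remains for this is a question about the existence of finite weighted closure systems, with no dependence on $n$ and no representability requirement.

Our bounds require large arity, so they do not settle the two exceptional predicates at arity $5$ itself. It would be interesting to know how large $s$ must be before the exponent is within $\eps$ of $\rho(W)$, and in particular whether a polynomial in $1/\eps$ suffices.

\end{document}
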